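# A Short Proof of No Dynamic Regret for Simultaneous System Identification and Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the $O(T^{3/4})$ dynamic-regret bound of Zhou and Tzoumas for model predictive control with a model learned online by gradient descent. The proof replays the previous plan from the newly observed state and squares one inequality between the old and new stage costs. It uses no regret theorem for online gradient descent, no continuity of the value function, and no state-boundedness lemma. As in the original proof, the Lipschitz constants must not grow with $T$. The original statement leaves this proviso implicit. We verify it in three settings and show that the statement is false without it. We also show that the exponent $3/4$ is tight.

## I. Introduction

Robots that carry unknown loads or fly through wind must plan with inaccurate models. To perform well, they have to correct these models while using them.

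Zhou and Tzoumas [1] address this problem by combining model predictive control (MPC) with online gradient descent (OGD) over random Fourier features. Their main theorem bounds the dynamic regret by $O(T^{3/4})$. Its proof rests on the OGD regret theorem and four lemmas, and the later papers [2], [3] rely on the same proof. Here we derive the bound directly from the update rule and one candidate plan.

**Contributions.** We provide a self-contained proof of [1, Theorem 1], for the same algorithm, look-ahead horizons, and regret. The whole proof is Appendix A.

*Approach of the proof.* The previous inputs, applied from the new state under the new model, incur nearly the previous stage costs $c$. We measure the discrepancy in $\sqrt{1+c}$ and square it with a slack $\varepsilon$ of order $T^{-1/4}$. The part proportional to the cost is absorbed by MPC's own decrease. What remains is $\varepsilon$ plus a multiple of the *squared* prediction error, which the gradient step controls directly.

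| Ingredient of the proof in [1] | Replacement |
|---|---|
| OGD regret theorem (Proposition 2) and gradient bound | One expanded square, (9) |
| Nominal contraction, perturbation, and Lipschitzness of the value function (Lemmas 1–3) | One replayed plan, cut at a cheap stage as in [4] |
| Boundedness of the state (Lemma 4), and Cauchy–Schwarz over time | Squaring (10) |
| Unrolled recursion and double sum | A single sum |

*Performance guarantee.* We obtain an explicit finite-time bound (Theorem 1). At the learning rate of [1] it is $O(T^{3/4})$. This order is attained (Proposition 3), which answers the tightness question raised in [1, Section IV].

*Technical assumptions.* The finite-time bound uses only the assumptions of [1]. Like the bound derived there, it contains a Lipschitz constant, and the rate requires that constant to be independent of $T$. This holds whenever the argument of [1] yields the rate (Remark 1). It does not follow from local Lipschitzness alone, under which the regret can be exponential in $\sqrt T$ (Proposition 2).

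## II. Simultaneous System Identification and Model Predictive Control

We recall the setting of [1].

**Control-Affine Dynamics.** The system is

$$x_{t+1}=f(x_t)+g(x_t)u_t+h(z_t),\qquad t\ge1. \tag{1}$$

The input $u_t$ lies in a compact set $\mathcal U$, and $z_t$ consists of selected coordinates of $(x_t,u_t)$. The maps $f,g$ are known and $h$ is unknown.

**Model Predictive Control.** The controller plans with a model

$$F(x,u;\alpha)\triangleq f(x)+g(x)u+\Phi(z)\alpha,\qquad \alpha\in\mathcal A, \tag{2}$$

where $\mathcal A$ is compact and convex, and $\Phi$ is described in Section III.

**Definition 1** (Value Function). For stage costs $c_t$ and look-ahead horizon $N$,

$$V_t(x;\alpha)\triangleq\min_{v_0,\dots,v_{N-1}\in\mathcal U}\ \sum_{k=0}^{N-1}c_{t+k}(y_k,v_k),\qquad y_0=x,\quad y_{k+1}=F(y_k,v_k;\alpha). \tag{3}$$

We call a minimizer an *optimal plan*.

**Assumption 1** (Cost and Value Bounds [1], [4]). There are $\underline\lambda,\overline\lambda>0$ and a continuous $\sigma\ge0$, with $\sigma(x)\to\infty$ as $\|x\|\to\infty$, such that $c_t(x,u)\ge\underline\lambda\sigma(x)$ and $V_t(x;\alpha)\le\overline\lambda\sigma(x)$ for all $t,x,u$ and $\alpha\in\mathcal A$.

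Put $\gamma\triangleq\overline\lambda/\underline\lambda$. Then costs are nonnegative, $\gamma\ge1$, and

$$V_t(x;\alpha)\le\gamma\,c_t(x,u)\qquad\text{for all }t,x,u,\alpha. \tag{4}$$

As in [1, Lemma 1], we take $N>\gamma^2+1$ throughout. Equivalently,

$$\rho\triangleq\frac1\gamma-\frac{\gamma}{N-1}\in(0,1).$$

**Assumption 2** (Lipschitzness). The maps $f$, $g$, and $c_t$ are Lipschitz on each bounded set, uniformly in $t$.

**Control Performance Metric.** The benchmark knows $h$ in advance.

**Definition 2** (Dynamic Regret). Let $(x_t^\star,u_t^\star)$ be a trajectory of (1) from $x_1$ with the least total cost. Then

$$\operatorname{Regret}_T^D\triangleq\sum_{t=1}^Tc_t(x_t,u_t)-\sum_{t=1}^Tc_t(x_t^\star,u_t^\star).$$

## III. Algorithm

We restate the algorithm of [1] in the notation of the proof.

### A. Function Approximation

The algorithm draws $M$ pairs $(w_i,b_i)$ once, and we fix this draw. The matrix $\Phi(z)$ has the $M$ blocks $\frac1M B(w_i)\phi(w_i^\top z+b_i)$, where $B(w_i)$ is a matrix and $\phi:\mathbb R\to[-1,1]$ is $1$-Lipschitz. We use only that $\Phi$ is globally Lipschitz and that $\|\Phi(z)\|_{\rm op}\le\beta$ for some $\beta>0$. The set $\mathcal A$ is a product of $M$ balls, so the blockwise projection in [1] is the Euclidean projection $\Pi_{\mathcal A}$.

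**Assumption 3** (Exact Representation [1, Assumption 5]). There is $\alpha^\star\in\mathcal A$ with $h(\cdot)=\Phi(\cdot)\alpha^\star$.

### B. Online Estimation and Control

**Algorithm 1** ([1]). Start from $x_1$ and $\hat\alpha_1\in\mathcal A$. For $t=1,\dots,T$:

1. Apply the first input $u_t$ of any optimal plan for $V_t(x_t;\hat\alpha_t)$.
2. Observe $x_{t+1}$ and take a projected gradient step on the squared prediction error:

$$e_t\triangleq x_{t+1}-F(x_t,u_t;\hat\alpha_t),\qquad \hat\alpha_{t+1}=\Pi_{\mathcal A}\big(\hat\alpha_t+2\eta\,\Phi(z_t)^\top e_t\big). \tag{5}$$

## IV. No-Regret Guarantee

We first name the constant that enters the bound. Let $\mathcal X$ be the set of states that a model (2) can reach from one of $x_1,\dots,x_T$ in zero to $N-1$ steps. Let $K$ be such that, for all $t$, $u\in\mathcal U$, and $\alpha\in\mathcal A$,

$$F(\cdot,u;\alpha)\ \text{ and }\ \sqrt{1+c_t(\cdot,u)}\ \text{ are $K$-Lipschitz on }\mathcal X. \tag{6}$$

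Such a $K$ exists by Assumption 2, because $\mathcal X,\mathcal U,\mathcal A$ are bounded and $s\mapsto\sqrt{1+s}$ is Lipschitz on $[0,\infty)$. Put

$$L\triangleq K+K^2+\dots+K^{N-1},\qquad D\triangleq\|\hat\alpha_1-\alpha^\star\|.$$

**Theorem 1** (No-Regret). *Let Assumptions 1–3 hold and let $N>\gamma^2+1$. For all $0<\eta\le1/(2\beta^2)$ and $0<\varepsilon\le\rho$, Algorithm 1 satisfies*

$$\operatorname{Regret}_T^D\le\frac1{\rho^2}\left[\overline\lambda\sigma(x_1)+2N\left(\varepsilon T+\frac{L^2D^2}{\varepsilon\eta}\right)\right]. \tag{7}$$

*In particular, for $\eta=\Theta(1/\sqrt T)$ and $K$ independent of $T$,*

$$\operatorname{Regret}_T^D\le O\big(T^{3/4}\big). \tag{8}$$

The proof is in Appendix A. The learning rate is written $O(1/\sqrt T)$ in [1], but the OGD bound used there needs the matching lower bound too: with $\eta=0$ nothing is learned.

**Proposition 1** (Uniformity of the Constant). *Under Assumptions 1–3, with $N$ and $\eta$ as in (7), $K$ can be chosen independently of $T$ in each of the following cases.*

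1. *The maps $f,g$ are globally Lipschitz. The costs are either globally Lipschitz in $x$, uniformly in $t$ and $u$, or equal to $x^\top Qx+u^\top Ru$ with $Q,R\succeq0$.*
2. *The closed-loop states stay in a bounded set independent of $T$.*
3. *The initial error $D$ is below a positive threshold independent of $T$.*

The proof is in Appendix B.

**Remark 1** (Scope Relative to [1]). The proof in [1] treats the Lipschitz constant of its Lemma 2 as independent of $T$. Whenever this is so, its Lemma 4 bounds the states uniformly in $T$, and case 2 applies. Thus (8) covers every instance on which that proof is valid. The independence itself is not established in [1]: Lemma 2 obtains its constant from the state bound of Lemma 4, whose proof uses Lemma 2. Proposition 2 shows that this gap cannot be closed in general.

**Remark 2** (Other Rates). For constant $\eta$, taking $\varepsilon=\rho/\sqrt T$ in (7) gives $O(\sqrt T)$. Suppose (6) holds with $\sqrt{c_t}$ in place of $\sqrt{1+c_t}$, as it does for quadratic costs. Then the same proof gives (7) without the term $\varepsilon T$, and $\varepsilon=\rho$ yields $O(1/\eta)$.

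## V. Analytical Examples

We give two examples that delimit Theorem 1. Both have state $x=(p,q)\in\mathbb R^2$ and

$$\mathcal U=\mathcal A=[-1,1],\qquad\alpha^\star=1,\qquad\hat\alpha_1=0,\qquad0<\eta\le\tfrac14.$$

Both use one feature, drawn from a point mass, with $B=(1,0)^\top$. They therefore also satisfy the kernel assumptions [1, Assumptions 3–5].

### A. Local Lipschitzness Alone Is Insufficient

**Proposition 2.** *There is a smooth system with quadratic cost, satisfying Assumptions 1–3 and $N>\gamma^2+1$, on which Algorithm 1 with $\eta=\Theta(1/\sqrt T)$ has regret $e^{\Omega(\sqrt T)}$.*

**Setup.** Take $z=u$, $\phi=\cos$, and $(w,b)=(0,0)$, so that the feature is constant. Let

$$F(x,u;\alpha)=(u+\alpha,\ 5q\sin p),\qquad c_t=\sigma=p^2+q^2,\qquad x_1=(1,1).$$

**Proof.** In the model $\alpha$, the constant input $-\alpha$ sends $(p,q)$ to $(0,5q\sin p)$ and then to the origin. Its total cost is $p^2+q^2+25q^2\sin^2p\le26\sigma(x)$. Hence Assumption 1 holds with $\gamma=26$ for every horizon, and we take $N=678$. The benchmark pays at most $27$.

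A plan with first input $v_0$ pays at least $(v_0+\alpha)^2$ more than the plan above. So $u_t=-\hat\alpha_t$, and (5) gives

$$p_{t+1}=1-\hat\alpha_t=(1-2\eta)^{t-1}.$$

Let $n=\lfloor1/(4\eta)\rfloor$. For $t\le n$, Bernoulli's inequality gives $p_t\in[\frac12,1]$. Since $5\sin\frac12>2$, we get $q_{t+1}\ge2q_t$. For large $T$ we have $n<T$, so the regret is at least $q_{n+1}^2-27\ge4^n-27$. ∎

### B. The Exponent Is Tight

**Proposition 3.** *There is a system with globally Lipschitz dynamics and cost, satisfying Assumptions 1–3 and $N>\gamma^2+1$, on which Algorithm 1 with $\eta=\Theta(1/\sqrt T)$ has regret $\Omega(T^{3/4})$.*

**Setup.** Take $z=q$, $\phi=\sin$, and $(w,b)=(1,0)$. Let

$$F(x,u;\alpha)=\big(u+\alpha\sin q,\ q(1+q^4)^{-1/4}\big),\qquad c_t=\sigma=|p|+\max\{|q|-1,0\},\qquad x_1=(0,1).$$

**Proof.** The second component of $F$ is $1$-Lipschitz and has modulus below $1$. So the next stage costs zero exactly when $u=-\alpha\sin q$. Hence $V_t=\sigma$ and $\gamma=1$, and we take $N=3$. The benchmark pays zero, and $u_t=-\hat\alpha_t\sin q_t$.

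Since $q_{t+1}^{-4}=q_t^{-4}+1$, we have $q_t=t^{-1/4}$. By (5) and $1-s\ge e^{-2s}$ on $[0,\frac12]$,

$$1-\hat\alpha_t=\prod_{k<t}(1-2\eta\sin^2q_k)\ge\exp\Big(-4\eta\sum_{k\le T}k^{-1/2}\Big)\ge e^{-8\eta\sqrt T}.$$

Therefore $p_{t+1}=(1-\hat\alpha_t)\sin q_t\ge\frac12e^{-8\eta\sqrt T}\,T^{-1/4}$. Summing over $t<T$ proves the claim. ∎

## VI. Related Work

We discuss the origins of the ingredients and the closest analyses.

*MPC without terminal conditions.* Cutting an optimal plan at a cheap stage and restarting there is the argument of Grimm, Messina, Tuna, and Teel [4], also used in [1, Lemma 1]. Reusing old inputs from a perturbed state is standard in MPC robustness analysis [5]. We restart on the perturbed trajectory itself, so we never compare the value function at two nearby points.

*Least-mean-squares estimation.* Inequality (9) is the classical estimate for the Widrow–Hoff rule; see [6], [7]. It is used for adaptive MPC by Lorenzen, Cannon, and Allgöwer [8] and by Degner et al. [9]. We claim no novelty for it.

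*Certainty-equivalent adaptive MPC.* The closest analysis besides [1] is Köhler's [10]. It proves nominal decrease, then a contraction perturbed by squared errors, and combines this with the least-mean-squares estimate. Our recursion (14) has the form of [10, Theorem 3] plus an additive slack, and the quadratic case of Remark 2 parallels [10, Corollary 2]. That work allows noise and drifting parameters, but treats quadratic tracking costs and a different controller, with terminal rollouts and artificial references. The slack obtained from $\sqrt{1+c_t}$ is what lets us cover the general Lipschitz costs of [1].

*Online learning for control.* Boffi, Tu, and Slotine [11] obtain the exponent $3/4$ for matched uncertainty by reducing control regret to prediction regret. They also note that constant regret is possible for their quadratic cost without noise. Their reduction assumes incremental stability, which is not assumed here. For a related tracking problem, [12] explicitly assumes bounded states and a Lipschitz value function.

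*Loss of robustness.* Teel and Hespanha [13] show that decaying disturbances can destabilize globally exponentially stable systems. Proposition 2 exhibits a similar effect, with the disturbance produced by the learner's own error.

## VII. Conclusion

We proved the no-regret guarantee of [1] by replaying one plan and squaring one inequality (Theorem 1). The guarantee needs Lipschitz constants independent of $T$ (Propositions 1 and 2). At the prescribed learning rate, its exponent cannot be improved (Proposition 3).

## Appendix

### A. Proof of Theorem 1

Write $J_t\triangleq V_t(x_t;\hat\alpha_t)$. Costs are nonnegative and $c_t(x_t,u_t)\le J_t$, so $\operatorname{Regret}_T^D\le\sum_{t=1}^TJ_t$.

**The gradient step.** We have $e_t=\Phi(z_t)(\alpha^\star-\hat\alpha_t)$, and projecting onto $\mathcal A$ does not increase the distance to any point of $\mathcal A$. Since $2\eta\beta^2\le1$, expanding the square in (5) gives

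$$\|\hat\alpha_{t+1}-\alpha^\star\|^2-\|\hat\alpha_t-\alpha^\star\|^2\le-4\eta\|e_t\|^2+4\eta^2\beta^2\|e_t\|^2\le-2\eta\|e_t\|^2. \tag{9}$$

Hence $\sum_t\|e_t\|^2\le D^2/(2\eta)$. Also $\|\hat\alpha_{t+1}-\hat\alpha_t\|\le2\eta\beta\|e_t\|$, so the update changes each value of the model $F$ by at most $2\eta\beta^2\|e_t\|\le\|e_t\|$.

**The replay.** Fix $t<T$. Let $v_k$, $y_k$, and $\ell_k\triangleq c_{t+k}(y_k,v_k)$, for $0\le k<N$, be the inputs, states, and stage costs of the plan chosen at time $t$. Replay its remaining inputs from the new state under the new model:

$$y_1'=x_{t+1},\qquad y_{k+1}'=F(y_k',v_k;\hat\alpha_{t+1}),\qquad\ell_k'\triangleq c_{t+k}(y_k',v_k).$$

Then $y_1'-y_1=e_t$, and (6) gives $\|y_{k+1}'-y_{k+1}\|\le K\|y_k'-y_k\|+\|e_t\|$. So $K\|y_k'-y_k\|\le L\|e_t\|$ for $1\le k<N$, and by (6) again,

$$\sqrt{1+\ell_k'}\le\sqrt{1+\ell_k}+L\|e_t\|. \tag{10}$$

Square this using $(a+b)^2\le(1+\varepsilon)a^2+2b^2/\varepsilon$, which holds for $0<\varepsilon\le1$:

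$$\ell_k'\le(1+\varepsilon)\ell_k+r_t,\qquad r_t\triangleq\varepsilon+2L^2\|e_t\|^2/\varepsilon. \tag{11}$$

The $\ell_k$ sum to $J_t$, so some $j\in\{1,\dots,N-1\}$ has $\ell_j\le J_t/(N-1)$. By (4), $\ell_0\ge J_t/\gamma$. Therefore

$$\sum_{k=1}^{j-1}\ell_k+\gamma\ell_j\le J_t-\frac{J_t}\gamma+\frac{\gamma J_t}{N-1}=(1-\rho)J_t. \tag{12}$$

One feasible plan at time $t+1$ follows the replay up to $y_j'$ and then uses the first $N-j+1$ inputs of an optimal plan for $V_{t+j}(y_j';\hat\alpha_{t+1})$. By (4), this second part costs at most $\gamma\ell_j'$. Thus

$$J_{t+1}\le\sum_{k=1}^{j-1}\ell_k'+\gamma\ell_j'. \tag{13}$$

Insert (11) and then (12). Since $(1+\varepsilon)(1-\rho)\le1-\rho^2$ and $j-1+\gamma\le2N$,

$$J_{t+1}\le(1-\rho^2)J_t+2Nr_t. \tag{14}$$

**The sum.** Adding (14) over $t<T$ gives

$$\rho^2\sum_{t=1}^TJ_t\le J_1+2N\sum_{t<T}r_t\le\overline\lambda\sigma(x_1)+2N\left(\varepsilon T+\frac{L^2D^2}{\varepsilon\eta}\right),$$

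which proves (7). If $\eta=\Theta(1/\sqrt T)$, then $\eta\le1/(2\beta^2)$ for all large $T$, and $\varepsilon=\rho T^{-1/4}$ gives (8). ∎

### B. Proof of Proposition 1

*Case 1.* The maps $f,g,\Phi$ are globally Lipschitz and $\mathcal U,\mathcal A$ are bounded. So $F$ is globally Lipschitz in $x$, uniformly in $u$ and $\alpha$. The same holds for $\sqrt{1+c_t}$: it is a Lipschitz function of $c_t$, and in the quadratic case it equals $\|(1,Q^{1/2}x,R^{1/2}u)\|$.

*Case 2.* The map $F$ is continuous and $\mathcal U,\mathcal A$ are compact. So the states reachable from a fixed bounded set in fewer than $N$ steps form a fixed bounded set, on which Assumption 2 supplies $K$.

*Case 3.* Put $\bar J=\overline\lambda\sigma(x_1)+1$. The set $S=\{x:\underline\lambda\sigma(x)\le\bar J\}$ is bounded. So is the set $\mathcal Y$ of states reachable from $S$ in at most $N$ model steps, with the parameter allowed to vary in $\mathcal A$ from step to step. Choose $K$, and hence $L$, so that (6) holds on $\mathcal Y$. Suppose

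$$D\le\varepsilon\triangleq\frac{\rho^2}{2N(1+2L^2\beta^2)}.$$

By (9), $\|e_t\|\le\beta D\le\beta\varepsilon$, so $2Nr_t\le\rho^2$. If $J_t\le\bar J$, then $x_t\in S$, and both the plan and the replay lie in $\mathcal Y$. Hence (14) applies and gives $J_{t+1}\le(1-\rho^2)\bar J+\rho^2\le\bar J$. Since $J_1\le\bar J$, induction places every $x_t$ in $S$, so $\mathcal X\subseteq\mathcal Y$. ∎
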